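# Planned Pauses and the Stability Limits of Dual-Buffer Anytime Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—In anytime control with buffers at the controller and the actuator, one unforeseen open-loop slot invalidates every command waiting at the controller. We ask what this costs and whether the loss can be avoided. For finite-state Markov resources and acknowledged transmissions, we study the largest tolerable open-loop growth rate $\alpha$, in the worst case over nonlinear plants with closed-loop contraction rate $\rho$. We find this threshold exactly for protocols that plan commands for consecutive slots. We also find it for protocols that may plan open-loop slots (pauses), provided state prediction takes no processor time. The latter threshold does not depend on the correlation between computing and transmission. Now let both resources average one command per slot and satisfy positivity and nondegeneracy conditions, and let $\rho=e^{-\epsilon}\to1$. Without pauses, the threshold for $\log\alpha$ has order $\epsilon$, $\epsilon\log(1/\epsilon)$ or $\epsilon^{p/2}$ with $1<p<2$, depending on the covariance of the resources. With pauses, it has order $\sqrt\epsilon$ if prediction is free, and $\sqrt\epsilon/\log(1/\epsilon)$ if planning a pause costs as much as computing a command.

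**Index Terms**—Anytime control, networked control, stochastic stability, correlated Markov channels, random walks in wedges.

## I. Introduction

Anytime controllers adapt to a processor whose availability changes from slot to slot. Early designs refine the current input when time permits [2], [3]. Quevedo and Gupta [4] instead spend spare time on future inputs and keep them in a buffer. Their scheme was later analyzed for Markovian processors [5], event-triggered sensing [6] and multiple control laws [7]. Liu, Quevedo, Li and Vucetic [1] placed correlated fading channels on both sides of the controller and gave the actuator a second buffer. The results of [1] and [4]–[7] are sufficient stability conditions for particular algorithms.

A separate line of work compensates for delays and dropouts with time-stamped commands that are computed for later activation. It requires prediction consistency: the inputs assumed in a prediction must be the ones applied [8], [9]. See [10] for a recent design. We borrow both time stamps and consistency.

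*Motivation.* The architecture of [1] resembles two queues in series, with one difference. When the actuator runs dry, the plant leaves the predicted trajectory and the controller must erase its buffer. A shortage in the channel thus destroys work already done by the processor. An open-loop slot that the controller had *planned* would destroy nothing. Can a controller tolerate a more unstable plant by leaving it uncontrolled on purpose? We have not found this question in the literature.

*Novelty and contributions.* We show that it can. Our bounds cover whole classes of protocols with unrestricted buffers. They are worst-case over the plant class of [1], for Markov resources and acknowledged transmissions.

1. Theorem 1 gives the exact threshold of *gapless* protocols, which plan no pauses. They include the algorithms of [1], [4], [5].
2. Theorem 2 gives the exact threshold when pauses are allowed and prediction is free. It is the smaller of a computing threshold and a transmission threshold, so **correlation between the two resources plays no role**.
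3. Theorem 3 treats unit load, under Assumption 3. The gapless threshold has a **phase transition in the correlation**, with an explicit exponent. Pauses improve the logarithm of the threshold by an **unbounded factor** as $\rho\to1$, even when they are charged at full price.

Each single-resource condition has the form of a Markov data-rate theorem [11]. Domination by one bottleneck is familiar from ordinary tandem queues [12]. For unit load we adapt the use of harmonic and Lyapunov functions for processes in wedges [13]–[15]. A related emptying problem for tandem queues is treated in [16].

Section II describes the model, and Section III derives the thresholds. Section IV treats process noise, and Section V concludes.

*Notation:* $\lambda_{\max}$ is the spectral radius, $|\cdot|$ is the Euclidean norm, and $s^+=\max\{s,0\}$. The positive constants $c$ and $K$ may change from line to line. We write $a\asymp b$ if $cb\le a\le Kb$.

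## II. Dual-Buffer Anytime Control with Pauses

The plant is
$$\mathbf x(t+1)=f(\mathbf x(t),\mathbf u(t)),\qquad t\ge1 .$$
Fix $0<\rho<1$ and $\alpha>\rho$, and put $\theta=\alpha/\rho$.

**Assumption 1** ([1], [4]). There are a control law $\kappa$ and a function $V$, bounded above and below by class-$\mathcal K_\infty$ functions of $|\mathbf x|$, such that
$$V(f(\mathbf x,\kappa(\mathbf x)))\le\rho V(\mathbf x),\qquad V(f(\mathbf x,\mathbf 0))\le\alpha V(\mathbf x)\qquad\text{for all }\mathbf x.$$

We denote the class of such triples $(f,\kappa,V)$ by $\mathcal P(\rho,\alpha)$.

### A. Markov Resources

**Assumption 2.** $\{Y_t\}_{t\ge0}$ is an irreducible finite Markov chain with transition matrix $\mathbf P$. The resources $N_t=N(Y_t)$ and $C_t=C(Y_t)$ take nonnegative integer values, and neither is identically zero.

We write $\mathsf E_y$ for expectation given $Y_0=y$, and $\mathcal F_t$ for the history of the chain. Slot $t$ has three phases.

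1. The controller evaluates $\kappa$ at most $N_t$ times. The values are called *commands*.
2. At most $C_t$ commands reach the actuator.
3. The actuator applies either $\mathbf 0$ or a command it has received.

As in [1], the controller has $\mathbf x(t)$ whenever $N_t>0$, and it learns the outcome of each transmission within the slot. Commands may carry time stamps.

In the notation of [1], $N_t=\gamma'(t)N(t)$ and $C_t=\gamma(t)B(t)$, and $Y_t$ collects the channel states, the processor state and the packet outcomes. Spatial correlation between the two channels therefore appears as correlation between $N_t$ and $C_t$.

### B. Three Classes of Protocols

**Definition 1.** A *free* protocol is any rule obeying the constraints above. Its evaluations of $f$ are not counted.

A protocol is *metered* if all its computing consists of at most $N_t$ units in slot $t$. A unit takes a state $\mathbf z$ that was measured or produced by an earlier unit. It returns $\kappa(\mathbf z)$ and one of $f(\mathbf z,\kappa(\mathbf z))$ and $f(\mathbf z,\mathbf 0)$.

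A metered protocol is *gapless* if every state it uses in slot $t$ lies on the forward orbit of $\mathbf x(t)$ under $\mathbf z\mapsto f(\mathbf z,\kappa(\mathbf z))$.

The free model suits controllers for which $\kappa$ is an expensive optimization. The metered model keeps the accounting of [1], [4], in which every predicted step costs one unit.

**Definition 2.** A protocol *stabilizes* $\mathcal P(\rho,\alpha)$ if $\sum_t\mathsf E_yV(\mathbf x(t))<\infty$ for every triple in the class, every $\mathbf x(1)$ and every $y$. The suprema of the $\alpha$ for which a stabilizing gapless, metered or free protocol exists are denoted by
$$\alpha_{\rm g}\le\alpha_{\rm m}\le\alpha_{\rm f}.$$

This summability is the property established by the proofs in [1]. It implies stochastic stability as defined there. Our converses concern $V$ itself.

### C. A Worst-Case Plant

Let $\mathbf R$ rotate $\mathbb R^2$ by an irrational multiple of $\pi$. The *test plant* has $\kappa(\mathbf x)=\mathbf x$, $V(\mathbf x)=|\mathbf x|$, $|\mathbf x(1)|=1$ and
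$$f(\mathbf x,\mathbf u)=\begin{cases}\rho\mathbf R\mathbf x,&\mathbf u=\mathbf x,\\ \alpha\mathbf R\mathbf x,&\text{otherwise.}\end{cases}$$
Call slot $t$ *controlled* if $\mathbf u(t)=\kappa(\mathbf x(t))$, and *open-loop* otherwise. If $A_t$ of the first $t$ slots are controlled, then
$$V(\mathbf x(t+1))=\alpha^t\theta^{-A_t}V(\mathbf x(1)).\tag{1}$$
The states $\mathbf x(t)$ are distinct, so each command controls at most one slot. For any plant in $\mathcal P(\rho,\alpha)$, (1) holds with $\le$ if the input is zero in open-loop slots.

**Remark 1.** The test plant expresses the premise of [1] that a command computed for the wrong state is useless. It is discontinuous, which Assumption 1 permits. Individual plants may tolerate more than our thresholds.

## III. Stability Thresholds

### A. Gapless Protocols

The *greedy* protocol appends $N_t$ commands to its current sequence and transmits them in order. When the actuator runs dry, it erases its buffer and starts a new cycle. During the first cycle, the total number of stored commands and the number at the actuator are
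$$X_t=\sum_{s=1}^t(N_s-1),\qquad a_t=\min\{a_{t-1}+C_t-1,\;X_t\},\qquad a_0=0.\tag{2}$$
The cycle ends with the open-loop slot $\Delta=\inf\{t:a_t<0\}$.

**Lemma 1.** On the test plant, every open-loop slot of the greedy protocol is open-loop under every gapless protocol.

*Proof.* By induction over cycles, it suffices to treat the first one, with slot $0$ regarded as open-loop. Suppose a gapless protocol controls slot $t=\Delta$. Let $k\ge0$ be its last open-loop slot before $t$.

A command computed in slot $s$ has the form $\rho^j\mathbf R^j\mathbf x(s)$. It can equal $\mathbf x(t')$ only if $j=t'-s$ and slots $s,\dots,t'-1$ are all controlled. Hence the commands for slots $k+1,\dots,t$ were computed after slot $k$.

For $k\le s\le t$, each of these commands was computed by slot $s$ or delivered after slot $s$. Therefore
$$X_s-X_k+\sum_{j=s+1}^t(C_j-1)\ge0 .$$
Since $X_k\ge a_k\ge0$, unrolling (2) from time $k$ gives $a_t\ge0$. This contradicts $t=\Delta$. ∎

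The cycle-cost argument of [1], [5] now gives the threshold. Define
$$[\mathbf G]_{y,y'}=\mathsf E_y\big[\rho^{\Delta-1};\ \Delta<\infty,\ Y_\Delta=y'\big].$$

**Theorem 1.** Under Assumptions 1 and 2, $\alpha_{\rm g}=1/\lambda_{\max}(\mathbf G)$. Every smaller $\alpha$ is tolerated with finite buffers.

*Proof.* Let the $j$th greedy cycle end in slot $t_j$. By Lemma 1, every gapless protocol has $V(\mathbf x(t_j+1))\ge\alpha^j\rho^{t_j-j}$ on the test plant. Thus
$$\sum_t\mathsf E_yV(\mathbf x(t))\ge\sum_j[(\alpha\mathbf G)^j\mathbf 1]_y.$$
This diverges for some $y$ if $\alpha\lambda_{\max}(\mathbf G)\ge1$.

For achievability, truncate the greedy protocol by sending nothing for the $n$th and later slots of a cycle. Cycles then have length $\min\{\Delta,n\}$. Their matrix $\mathbf G_n$ is within $\rho^{n-1}$ of $\mathbf G$ entrywise. If $\alpha\lambda_{\max}(\mathbf G)<1$, then for large $n$,
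$$\sum_t\mathsf E_yV(\mathbf x(t))\le\frac{V(\mathbf x(1))}{1-\rho}\sum_j[(\alpha\mathbf G_n)^j\mathbf 1]_y<\infty.\qquad∎$$

### B. Pauses with Free Prediction

Define
$$\alpha_N=\sup\Big\{\alpha>\rho:\ \alpha\,\lambda_{\max}\big(\mathbf P\,\mathrm{diag}\{(\rho/\alpha)^{N(y)}\}\big)<1\Big\},\tag{3}$$
and define $\alpha_C$ likewise. The spectral radius in (3) is the growth rate of $\mathsf E_y\theta^{-(N_1+\dots+N_j)}$. So $\alpha_N$ depends only on $\rho$ and the law of $\{N_t\}$. By Hölder's inequality this rate is log-convex in $\log\alpha$. Hence the inequality in (3) holds throughout $(\rho,\alpha_N)$.

**Theorem 2.** Under Assumptions 1 and 2,
$$\alpha_{\rm f}=\min\{\alpha_N,\alpha_C\}.$$
Every smaller $\alpha$ is tolerated with finite buffers.

*Proof.* On the test plant, $A_t\le\sum_{s\le t}N_s$ and $A_t\le\sum_{s\le t}C_s$. The converse follows from (1).

Now let $\alpha<\min\{\alpha_N,\alpha_C\}$, and fix positive integers $D,L,W$. The controller keeps a plan of stamped commands. Slots without a command receive zero input. In slot $t$ it acts as follows.

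1. It computes commands one at a time. Each gets the stamp $\max\{d+1,t+D\}$, where $d$ is the latest stamp in the plan, or $0$ if there is none. The command is $\kappa$ of the state predicted for that slot from $\mathbf x(t)$ and the plan.
2. It stops when it has computed $N_t$ commands, holds $W$ undelivered commands, or has used the stamp $t+D+L$.
3. It transmits in order. If a command stamped $t$ remains undelivered, it deletes all undelivered commands. We call this a *flush*.

Every delivered command is applied at the state for which it was computed. Let $U_t$ count the commands computed and not deleted by the end of slot $t$, and let $M_t$ count those delivered. At most $D+L$ commands wait at the actuator, so $A_t\ge M_t-D-L$. It therefore suffices to bound $\sum_t\alpha^t\mathsf E\theta^{-M_t}$.

Put $s_j=\alpha^j\max_y\mathsf E_y\theta^{-(C_1+\dots+C_j)}$ and $S_C=\sum_{j\ge0}s_j<\infty$. Define $S_N<\infty$ likewise. Call a slot *exceptional* if it is slot $0$, contains a flush, or computes fewer than $N_t$ commands. With all sums over $0\le t\le T$, let
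$$\hat U=\sum\alpha^t\mathsf E\theta^{-U_t},\qquad\hat M=\sum\alpha^t\mathsf E\theta^{-M_t},\qquad\hat E=\sum\alpha^t\mathsf E[\theta^{-U_t};\,t\text{ exceptional}].$$

If $s\le t$ is the last exceptional slot, then $U_t=U_s+N_{s+1}+\dots+N_t$. If $s\le t$ is the last slot with $M_s=U_s$, then $M_t=U_s+C_{s+1}+\dots+C_t$. Summing over the possible $s$ and using the Markov property gives
$$\hat U\le S_N\hat E,\qquad\hat M\le S_C\hat U.\tag{4}$$

An exceptional slot $t\ge1$ is of one of three kinds.

- *There is a flush.* The late command was computed by slot $t-D$, with fewer than $W$ commands ahead of it. Hence $C_{t-D+1}+\dots+C_t<W$, and
$$\theta^{-U_t}\le\theta^{-M_{t-D}}\,\theta^{W-(C_{t-D+1}+\dots+C_t)}.$$
- *There is no flush, and the limit $W$ is reached.* Then $U_t=M_{t-1}+W$.
- *There is no flush, and the stamp $t+D+L$ is used.* Let $s<t$ be the last slot that ended with no stamp above $s+D$. No flush has occurred since, and the later commands fill slots $s+D+1,\dots,t+D+L$. Hence $U_t=U_s+t-s+L$.

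Since $\alpha/\theta=\rho$, these cases give
$$\hat E\le1+(\theta^Ws_D+\alpha\theta^{-W})\hat M+\frac{\theta^{-L}}{1-\rho}\hat U .$$
Choose $W$ and $L$ large, and then $D$ large. By (4), $\hat E\le1+\hat E/2$. Thus $\hat M\le2S_NS_C$ for every $T$. ∎

**Remark 2.** Suppose $Y_t$ is i.i.d., and both $\{N_t=0<C_t\}$ and $\{C_t=0<N_t\}$ have positive probability. Then $\alpha_{\rm g}<\alpha_{\rm f}$ for every $\rho$. Indeed, let $\Delta_N$ be the first time that $X_t=-1$. At $\alpha=\alpha_N$, stopping the martingale $\rho^t\theta^{-X_t}$ gives $1/\alpha_N=\mathsf E\rho^{\Delta_N-1}$. We have $\Delta\le\Delta_N$, and $\Delta=1<\Delta_N$ with positive probability. Hence $1/\alpha_{\rm g}=\mathsf E\rho^{\Delta-1}>1/\alpha_N$. The same argument applies to $C$.

### C. Scaling at Unit Load

We now compare all three classes when the plant consumes commands exactly as fast as the resources supply them on average.

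**Assumption 3.** All entries of $\mathbf P$ are positive, and some state has $N\ge2$ and $C\ge2$. Both resources have stationary mean $1$. The long-run covariance matrix
$$\boldsymbol\Sigma=\lim_{n\to\infty}\frac1n\mathrm{Cov}\sum_{t=1}^n(N_t,C_t)$$
is nonsingular.

The long-run standard deviations $\sigma_N$, $\sigma_C$ and $\sigma_{N-C}$ are the sides of a nondegenerate triangle. Let $\psi$ be the angle opposite $\sigma_{N-C}$, so that $\cos\psi$ is the long-run correlation coefficient. Let $\xi$ be the angle opposite $\sigma_N$, and define
$$p=1+\psi/\xi .$$
Then $p>1$, and $p-2$ has the sign of $\sigma_{N-C}-\sigma_N$.

**Lemma 2.** Under Assumptions 2 and 3, for every $y$, as $r\to\infty$,
$$\mathsf E_y\min\{\Delta,r^2\}\asymp\begin{cases}1,&p>2,\\ \log r,&p=2,\\ r^{2-p},&p<2.\end{cases}$$

The proof is in Appendix A.

**Theorem 3.** Let Assumptions 1–3 hold. Fix the resource process and let $\epsilon=\log(1/\rho)\to0$.

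(a) For gapless protocols,
$$\log\alpha_{\rm g}\asymp\begin{cases}\epsilon,&\sigma_{N-C}>\sigma_N,\\ \epsilon\log(1/\epsilon),&\sigma_{N-C}=\sigma_N,\\ \epsilon^{p/2},&\sigma_{N-C}<\sigma_N.\end{cases}$$

(b) For metered protocols,
$$\log\alpha_{\rm m}\asymp\frac{\sqrt\epsilon}{\log(1/\epsilon)} .$$

(c) For free protocols,
$$\log\alpha_{\rm f}\sim\frac{\sqrt{2\epsilon}}{\max\{\sigma_N,\sigma_C\}} .$$

*Proof.* (a) The spectral radius of $\mathbf G$ lies between the smallest and the largest of its row sums $\mathsf E_y\rho^{\Delta-1}$. Since $\mathsf{Prob}_y[\Delta\ge2]>0$,
$$1-\mathsf E_y\rho^{\Delta-1}\asymp\epsilon\,\mathsf E_y\min\{\Delta-1,1/\epsilon\}\asymp\epsilon\,\mathsf E_y\min\{\Delta,1/\epsilon\}.$$
Now apply Lemma 2 and Theorem 1.

(c) Put $\mu=\log\theta=\log\alpha+\epsilon$. The inequality in (3) reads $\Lambda(\mu)<\epsilon$, where
$$\Lambda(\mu)=\log\lambda_{\max}\big(\mathbf P\,\mathrm{diag}\{e^{\mu(1-N(y))}\}\big).$$
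This is the limiting cumulant generating function of $-X_t$. It is convex and analytic, and $\Lambda(\mu)=\sigma_N^2\mu^2/2+O(\mu^3)$. Hence $\log\alpha_N\sim\sqrt{2\epsilon}/\sigma_N$. Treat $C$ likewise and apply Theorem 2.

(b) Appendix B gives a protocol, and Appendix C proves the matching converse. ∎

**Remark 3.** Since $p>1$, the ratio $\log\alpha_{\rm m}/\log\alpha_{\rm g}$ grows at least as a power of $1/\epsilon$. No enlargement of the buffers and no sharper analysis of a gapless algorithm can close this gap. Charging for prediction costs only a logarithmic factor.

### D. Numerical Example

Let each of the two channels work with probability $1/2$, independently across slots. Let their correlation coefficient within a slot be $\tau\in(-1,1)$. Two commands can be computed when the sensor channel works, and two can be delivered when the actuator channel works.

Theorem 2 gives $\alpha_{\rm f}=1+\sqrt{1-\rho^2}$ for every $\tau$. Here $\sigma_N=\sigma_C=1$ and
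$$p=\frac{\pi+\arccos\tau}{\pi-\arccos\tau},$$
so the phase transition occurs at $\tau=1/2$. For instance, $\tau=\cos(\pi/5)$ gives $\log\alpha_{\rm g}\asymp\epsilon^{3/4}$.

For $\tau<1/2$, Lemma 2 gives $\mathsf E\Delta<\infty$, and we can compute this mean. Let $k_t=a_{t-1}+C_t-1-a_t\in\{0,2\}$ be the unused capacity. Both
$$a_t+\sum_{s\le t}k_s\qquad\text{and}\qquad(a_t+1)(2X_t-a_t+1)+(1-2\tau)t-\sum_{s\le t}k_s^2$$
are martingales. They may be stopped at $\Delta$, because $\sup_{t\le\Delta}X_t^2$ is integrable by Doob's inequality. The first gives $\mathsf E\sum_{s\le\Delta}k_s=1$. The second then gives
$$\mathsf E\Delta=\frac{3}{1-2\tau}.$$

With independent channels, every gapless protocol therefore leaves the test plant in open loop at least one third of the time. Jensen's inequality gives $\alpha_{\rm g}\le\rho^{-2}$. At $\rho=0.99$ we get $\alpha_{\rm g}<1.021$, whereas $\alpha_{\rm f}>1.141$.

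## IV. Robustness of the Protocols

Consider $\mathbf x(t+1)=f(\mathbf x(t),\mathbf u(t),\mathbf w(t))$, and let the controller predict with $\mathbf w=\mathbf 0$.

**Assumption 4.** The triple $(f(\cdot,\cdot,\mathbf 0),\kappa,V)$ belongs to $\mathcal P(\rho,\alpha)$, and $f$, $\kappa$, $V$ are globally Lipschitz. The noise is independent of $\{Y_t\}$, and $\sup_t\mathsf E|\mathbf w(t)|<\infty$.

**Theorem 4.** Let Assumptions 2 and 4 hold. Take the finite-buffer protocol of Theorem 1, Theorem 2 or Appendix B, with parameters for which it stabilizes $\mathcal P(\rho,\alpha)$. Then $\sup_t\mathsf EV(\mathbf x(t))<\infty$.

*Proof.* In each protocol, an applied command comes from a prediction that starts at a measurement at most $H$ slots old, for a fixed $H$. That prediction uses the inputs actually applied. Put $\beta_t=\rho$ if a command is applied in slot $t$, and $\beta_t=\alpha$ otherwise. The Lipschitz bounds give
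$$V(\mathbf x(t+1))\le\beta_tV(\mathbf x(t))+K\sum_{j=\max\{1,t-H\}}^{t}|\mathbf w(j)|.\tag{5}$$

Together with $Y_t$, the protocol's buffer occupancies, relative stamps and frame position form a finite Markov chain. This chain determines $\beta_t$ and is independent of the noise.

Stability on the test plant gives $\sum_j\mathsf E[\beta_1\cdots\beta_j]<\infty$. Since $\beta_t\ge\rho$, the same sum is finite from every reachable state. There are finitely many such states, so $\sum_j\sup_s\mathsf E[\beta_{s+1}\cdots\beta_{s+j}]<\infty$. Iterating (5) proves the claim. ∎

## V. Conclusions

Erasing the controller's buffer after an open-loop slot couples the processor to the channel. At unit load, under Assumption 3, this coupling changes the scaling exponent of the worst-case stability threshold. Planned pauses remove the coupling when prediction is free. When prediction is metered, they recover the square-root scaling up to a logarithmic factor that cannot be avoided. We have determined $\alpha_{\rm m}$ only through its order at unit load. Its exact value, and the thresholds without acknowledgments, remain open.

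## Appendix

Assumptions 2 and 3 hold throughout. Put $\boldsymbol\eta(y)=(N(y)-1,\,C(y)-1)$ and $\mathbf v(y)=\sum_{j\ge1}\mathsf E_y\boldsymbol\eta(Y_j)$. Then
$$\mathbf m_t=\boldsymbol\eta(Y_t)+\mathbf v(Y_t)-\mathbf v(Y_{t-1})$$
is a bounded martingale difference. Its covariance $\boldsymbol\Sigma(y)$ given $Y_{t-1}=y$ has stationary mean $\boldsymbol\Sigma$.

Each $\boldsymbol\Sigma(y)$ is positive definite. Otherwise, since $\mathbf P$ is positive, a nonzero linear functional of $\boldsymbol\eta+\mathbf v$ would be constant, and $\boldsymbol\Sigma$ would be singular.

The *drift* of a process is the mean of its increment given $\mathcal F_{t-1}$.

### A. Proof of Lemma 2

*Step 1: a walk in a wedge.* The process $\mathbf Z_t=(X_t+1,a_t+1)$ stays in $\mathcal W=\{0\le z_2\le z_1\}$ up to time $\Delta$, when it reaches $z_2=0$. Its increments are $\boldsymbol\eta(Y_t)-k_t\mathbf e_2$, where $\mathbf e_2=(0,1)$. Here $k_t\ge0$ is bounded, and it vanishes unless $\mathbf Z_t$ is on the diagonal $z_1=z_2$.

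We allow any integer starting point $\mathbf z\in\mathcal W$ with $z_2\ge1$. For an integer $r$, let $T$ be the first time that the second coordinate is $0$ or the first is at least $r$.

Some state has $N=0$, because $N$ has mean $1$ and is not constant. Repeating that state ends the cycle. Hence $\mathsf ET<\infty$. For the same reason, the expected time spent in a fixed ball before $\Delta$ is bounded uniformly in the starting point.

Define the complex coordinate
$$\omega(\mathbf z)=\frac{z_1/\sigma_N-e^{-i\psi}z_2/\sigma_C}{\sin\psi}.$$
Since $|\omega|^2=\mathbf z^\top\boldsymbol\Sigma^{-1}\mathbf z$, the operator $\mathcal L=\frac12\mathrm{tr}(\boldsymbol\Sigma\nabla^2)$ is half the Laplacian in $\omega$. The wedge becomes $0\le\arg\omega\le\xi$, and $\arg\omega(\mathbf e_2)=\pi-\psi$. On the diagonal, for $s>0$, the derivative $\partial_2\,\mathrm{Im}(e^{i\delta}\omega^s)$ is therefore a positive multiple of
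$$|\mathbf z|^{s-1}\sin\big((p-s)\xi-\delta\big).\tag{6}$$

Thus $h=\mathrm{Im}\,\omega^p$ satisfies $\mathcal Lh=0$, and $\partial_2h=0$ on the diagonal. Because $p\xi=\xi+\psi<\pi$, we have $h\asymp|\mathbf z|^{p-1}z_2$ on $\mathcal W$.

Let $\nu=(1+\min\{p,2\})/2$, so that $1<\nu<p$, and let $\delta=(p-\nu)\xi/2$. For small $c_0>0$, put
$$g=\mathrm{Im}(e^{i\delta}\omega^\nu)-c_0|\omega|^\nu.$$
On $\mathcal W$ we have $g\ge c|\mathbf z|^\nu$ and $\mathcal Lg\le-c|\mathbf z|^{\nu-2}$. By (6), $\partial_2g\ge c|\mathbf z|^{\nu-1}$ on the diagonal.

*Step 2: an approximate Dynkin formula.* Let $F$ be smooth on an open cone containing $\mathcal W\setminus\{\mathbf 0\}$, and continuous at $\mathbf 0$. Suppose that

- $\mathcal LF$ equals a constant $b$;
- $\partial_2F=0$ on the diagonal;
- $|\nabla^jF|\le K|\mathbf z|^{\nu+1-j}$ for $|\mathbf z|\ge1$ and $j=1,2,3$.

We claim that, uniformly in $r$, $\mathbf z$ and $Y_0$,
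$$\big|\mathsf EF(\mathbf Z_T)-F(\mathbf z)-b\,\mathsf ET\big|\le K|\mathbf z|^\nu.\tag{7}$$

First modify $F$ and $g$ on a fixed ball, so that they are smooth within a large fixed distance of $\mathcal W$. This affects (7) only by a constant. Let $\boldsymbol\Gamma(y)=\sum_{j\ge0}\mathsf E_y[\boldsymbol\Sigma(Y_j)-\boldsymbol\Sigma]$, so that
$$\boldsymbol\Sigma(y)+\mathsf E_y\boldsymbol\Gamma(Y_1)=\boldsymbol\Sigma+\boldsymbol\Gamma(y).$$
Put $\boldsymbol\zeta_t=\mathbf Z_t+\mathbf v(Y_t)$, which has increments $\mathbf m_t-k_t\mathbf e_2$, and define
$$\tilde F_t=F(\boldsymbol\zeta_t)+\tfrac12\mathrm{tr}\big(\boldsymbol\Gamma(Y_t)\nabla^2F(\boldsymbol\zeta_t)\big).$$
By Taylor's formula, $\tilde F_t$ has drift
$$\mathcal LF(\mathbf Z_{t-1})-\mathsf E[k_t\,\partial_2F(\mathbf Z_t)\mid\mathcal F_{t-1}]+O(\bar k_tD_2+D_3).$$
Here $\bar k_t=\mathsf E[k_t\mid\mathcal F_{t-1}]$, and $D_j$ bounds $|\nabla^jF|$ within a fixed distance of $\mathbf Z_{t-1}$. The same formula holds for $\tilde g_t$, defined from $g$ in the same way.

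Let $d_t=|\mathbf Z_{t-1}|^{\nu-2}+\bar k_t|\mathbf Z_{t-1}|^{\nu-1}$. Outside a fixed ball, $\tilde F_t$ has drift $b+O(d_t)$, and $\tilde g_t$ has drift at most $-cd_t$. Also
$$|\tilde F_t-F(\mathbf Z_t)|\le K(1+|\mathbf Z_t|^\nu),\qquad c|\mathbf Z_t|^\nu-K\le\tilde g_t\le K(1+|\mathbf Z_t|^\nu).$$
For a large constant $B$, the two processes $\pm(\tilde F_t-bt)+B\tilde g_t$ therefore have nonpositive drift outside the ball and bounded drift inside it. They also dominate $\pm(F(\mathbf Z_t)-bt)-K$. Stopping at $T$ and using the bound on the time spent in the ball proves (7).

*Step 3: the order of $\mathsf ET$.* Start from $(1,1)$. The quadratic $Q=z_2(2z_1-z_2)$ meets the conditions of Step 2 with $b=\sigma_N^2-\sigma_{N-C}^2$. Hence
$$\mathsf EQ(\mathbf Z_T)=(\sigma_N^2-\sigma_{N-C}^2)\,\mathsf ET+O(1).\tag{8}$$
If $p>2$, the coefficient is negative. Since $Q\ge0$ on $\mathcal W$, we get $\mathsf ET\asymp1$.

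Let $p\le2$. Applying (7) to $h$ gives $\mathsf Eh(\mathbf Z_T)\le K$. For a lower bound, begin with $j$ visits to a state with $N,C\ge2$. This has positive probability and leads to a point with $j\le z_2\le z_1\le Kj$. For a large fixed $j$, that point satisfies $h(\mathbf z)-K|\mathbf z|^\nu\ge1$. Applying (7) from there shows that
$$\mathsf Eh(\mathbf Z_T)\asymp1\quad\text{for large }r.$$

At time $T$, either $z_2=0$ or $|\mathbf z|\asymp r$. So $Q(\mathbf Z_T)\asymp r^{2-p}h(\mathbf Z_T)$. For $p<2$, (8) gives $\mathsf ET\asymp r^{2-p}$.

For $p=2$, the product $\omega(\mathbf z)\omega(\mathbf e_2)$ is real and negative on the diagonal. There
$$\partial_2\,\mathrm{Im}(\omega^2\log\omega)=-2\xi\,|\omega(\mathbf z)\omega(\mathbf e_2)|,$$
which is a negative multiple of $z_2$. So for a suitable $b'>0$, the function $F=\mathrm{Im}(\omega^2\log\omega)+b'z_2^2$ meets the conditions of Step 2 with $b=b'\sigma_C^2>0$. On $\mathcal W$ we have $F=h\log|\omega|+O(h)$. Thus (7) gives $\mathsf ET\asymp\log r$.

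*Step 4: from $T$ to $\Delta$.* Apply (7) to $F=z_1^2$, for which $b=\sigma_N^2$. From $(1,1)$ it gives $r^2\,\mathsf{Prob}[T<\Delta]\le K\,\mathsf ET$, so
$$\mathsf E\min\{\Delta,r^2\}\le K\,\mathsf ET.$$
From any point with $z_1<r$ it gives $\mathsf ET\le Kr^2$. By the Markov property at time $r^2$,
$$\mathsf ET\le\mathsf E\min\{T,r^2\}+Kr^2\,\mathsf{Prob}[T>r^2]\le K\,\mathsf E\min\{\Delta,r^2\}.\qquad∎$$

### B. Achievability in Theorem 3(b)

*The protocol.* Time is divided into frames of at most $n=\lceil3/\epsilon\rceil$ slots. Each frame starts with an empty plan, and we count time from its start. In slot $t$ the controller extends the plan by $N_t$ slots. It continues from its last predicted state, or from $\mathbf x(t)$ if the plan has run out. The plan thus reaches
$$\ell_t=(\ell_{t-1}+N_t-1)^+,\qquad\ell_0=0,\tag{9}$$
slots beyond slot $t$.

Let $q_t$ be the number of undelivered commands, and let $\ell_*=\lceil K_1\log n\rceil$. The $N_t$ new slots receive commands if
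$$\ell_{t-1}\ge\ell_*\quad\text{and}\quad q_{t-1}\le\ell_{t-1}/2.$$
Otherwise they are pauses. Commands are sent in order. The frame ends after $n$ slots, or at the first slot whose command is late. Nothing is sent for slots beyond the frame, which does not affect the slots inside it. This protocol is metered and has finite buffers.

For the analysis, run (9) and
$$q_t=(q_{t-1}+N_t-o_t-C_t)^+$$
for all $n$ slots, where $o_t\in\{0,N_t\}$ counts the new pauses. Let $i_t$ be the indicator of $\ell_{t-1}+N_t=0$. The frame has at most $I+1$ open-loop slots, where $I=\sum_{t\le n}(i_t+o_t)$.

*Late commands are rare.* A command computed in slot $t$ is late only if
$$C_t+\dots+C_{t+\ell_{t-1}-1}<\ell_{t-1}/2+\max_yN(y).$$
When $\ell_{t-1}\ge\ell_*$, the Azuma–Hoeffding inequality bounds the conditional probability of this event by $Ke^{-c\ell_*}$. Fix $K_1$ so that, for large $n$, a frame contains a late command with probability at most $1/n$.

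*Counting pauses.* Put $\mathbf m'_t=(m_{t,1},\,m_{t,1}-m_{t,2})$ and $\mathbf v'=(v_1,\,v_1-v_2)$. In this appendix let
$$\boldsymbol\zeta_t=(\ell_t,q_t)+\mathbf v'(Y_t)+(K_0,K_0).\tag{10}$$
Choose $K_0$ so that all coordinates of $\boldsymbol\zeta_t$ and $\boldsymbol\zeta_{t-1}+\mathbf m'_t$ are at least $1$. Let $\chi_t$ be the first coordinate of $\boldsymbol\zeta_t$, and let $\hat{\boldsymbol\zeta}=\boldsymbol\zeta/|\boldsymbol\zeta|$.

The increments of $\boldsymbol\zeta_t$ are $\mathbf m'_t+(i_t,\,k_t-o_t)$, where $k_t\ge0$ is the unused capacity. We use three facts.

- If $i_t>0$, then $\chi_{t-1}\le K$.
- If $k_t>0$, then $q_{t-1}\le K$, so the second coordinate of $\hat{\boldsymbol\zeta}_{t-1}$ is at most $K/\chi_{t-1}$.
- If $o_t>0$ and $\ell_{t-1}\ge\ell_*$, then that coordinate is at least $c$.

Put $\phi(s)=1/s+e^{-s/\ell_*}$. The inequality $|\boldsymbol\zeta+\mathbf d|\le|\boldsymbol\zeta|+\hat{\boldsymbol\zeta}^\top\mathbf d+|\mathbf d|^2/(2|\boldsymbol\zeta|)$ and these facts give
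$$c\,(i_t+o_t)\le|\boldsymbol\zeta_{t-1}|-|\boldsymbol\zeta_t|+\hat{\boldsymbol\zeta}_{t-1}^\top\mathbf m'_t+K\phi(\chi_{t-1}).\tag{11}$$

Let $\Phi''=\phi$ with $\Phi(1)=\Phi'(1)=0$. Then $0\le\Phi'(\chi_t)\le K\log n$ for $t\le n$. Under bounded shifts of its argument, $\phi$ changes by a factor that is bounded uniformly in $n$. Therefore
$$\Phi(\chi_t)\ge\Phi(\chi_{t-1})+\Phi'(\chi_{t-1})m_{t,1}+c\,\phi(\chi_{t-1})m_{t,1}^2.\tag{12}$$

Sum (11) and (12), and use $\mathsf E[m_{t,1}^2\mid\mathcal F_{t-1}]\ge c$. This gives
$$I\le K+K\chi_n\log n+\mathcal M_n,$$
where $\mathcal M$ is a martingale that starts at $0$ and has increments bounded by $K\log n$. By (9),
$$\chi_n\le K+2\max_{t\le n}\Big|\sum_{s\le t}m_{s,1}\Big|.$$
The maximal Azuma–Hoeffding inequality now yields
$$\mathsf{Prob}\big[I>Ks\sqrt n\log n\big]\le Ke^{-s^2},\qquad s\ge1 .$$
Hence $\mathsf Ee^{2\mu(I+1)}\le4$ for $\mu=c/(\sqrt n\log n)$ with $c$ small, whatever the initial resource state.

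*Stability.* Take $\theta=e^\mu$. By the Cauchy–Schwarz inequality, a frame multiplies $V$ in expectation by at most
$$2e^{-\epsilon n}+2n^{-1/2}\le\tfrac12$$
for small $\epsilon$. Frames have bounded length, so the protocol stabilizes $\mathcal P(\rho,\alpha)$. Finally, $\log\alpha=\mu-\epsilon\asymp\sqrt\epsilon/\log(1/\epsilon)$. ∎

### C. Converse in Theorem 3(b)

*A pathwise bound.* Run any metered protocol on the test plant. Every state it knows is a positive multiple of $\mathbf R^{j-1}\mathbf x(1)$ for a unique index $j$. The corresponding command can control only slot $j$.

Measurements available in slot $t$ have index at most $t$, and a unit raises an index by one. So the largest index $\iota_t$ used by the end of slot $t$ satisfies
$$\iota_t\le\max\{\iota_{t-1},t-1\}+N_t.$$
Thus $\iota_t\le t+\ell_t$, with $\ell_t$ as in (9).

Let $M_t$ count the controlled slots, past or future, whose commands have arrived by the end of slot $t$. Then
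$$A_t\le\min\{A_{t-1}+1,\,M_t\},\qquad M_t\le\min\{M_{t-1}+C_t,\,A_t+\ell_t\}.\tag{13}$$
Define $\bar a_0=0$ and $\bar a_t=\min\{(\bar a_{t-1}+C_t-1)^+,\,\ell_t\}$. Let $j_t$ be the indicator of $\bar a_{t-1}+C_t=0$, and let $J_t=\sum_{s\le t}j_s$. Induction in (13) gives $A_t\le t-J_t$ and $M_t\le t-J_t+\bar a_t$. With $\mu=\log\theta$, (1) yields
$$\mathsf EV(\mathbf x(t+1))\ge e^{-\epsilon t}\,\mathsf Ee^{\mu J_t}.\tag{14}$$

*Growth of $\mathsf Ee^{\mu J_t}$.* Define $\boldsymbol\zeta_t$ and $\chi_t$ by (10), now with $q_t=\ell_t-\bar a_t$. Then $|\boldsymbol\zeta_t|\asymp\chi_t$. The increments are $\mathbf m'_t+(i_t,\,i_t+k_t-j_t)$ with bounded $k_t\ge0$. The norm is $1$-Lipschitz and increasing in each coordinate on the positive quadrant, so
$$j_t+|\boldsymbol\zeta_t|\ge|\boldsymbol\zeta_{t-1}+\mathbf m'_t|.$$

If $m_\perp$ is the component of a vector $\mathbf m$ orthogonal to $\boldsymbol\zeta$, then
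$$|\boldsymbol\zeta+\mathbf m|\ge|\boldsymbol\zeta|+\hat{\boldsymbol\zeta}^\top\mathbf m+\frac{m_\perp^2}{2|\boldsymbol\zeta+\mathbf m|}.$$
The conditional covariance of $\mathbf m'_t$ is positive definite. Hence $J_t+|\boldsymbol\zeta_t|$ has drift at least $c/\chi_{t-1}$.

The drift of $\chi_t\log\chi_t$ is at most $K/\chi_{t-1}$, by Taylor's formula and because $i_t>0$ only when $\chi_{t-1}\le K$. For small $c_1>0$, the process
$$\Xi_t=J_t+|\boldsymbol\zeta_t|-c_1\chi_t\log\chi_t$$
therefore has drift at least $c/\chi_{t-1}$. It also satisfies $\Xi_t\le J_t+K$, and its increments are
$$\delta_t=-c_1m_{t,1}\log\chi_{t-1}+O(1).$$

Since $e^s\ge1+s+\frac13\min\{s^2,1\}$ for all real $s$,
$$\mathsf E[e^{\mu\delta_t}\mid\mathcal F_{t-1}]\ge1+\frac{c\mu}{\chi_{t-1}}+\frac13\,\mathsf E\big[\min\{\mu^2\delta_t^2,1\}\mid\mathcal F_{t-1}\big].$$
Let $\mu$ be small. If $\chi_{t-1}\le\mu^{-1/2}$, the second term on the right is at least $c\mu^{3/2}$. Otherwise $|\delta_t|\ge c\log(1/\mu)$ with conditional probability at least $c$. In both cases the right side is at least $1+c\mu^2\log^2(1/\mu)$. Thus
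$$\mathsf Ee^{\mu J_t}\ge c\,\big(1+c\mu^2\log^2(1/\mu)\big)^t.$$

Suppose the protocol stabilizes $\mathcal P(\rho,\alpha)$. Theorem 3(c) gives $\mu\le K\sqrt\epsilon$, so $\mu$ is small and $\log(1/\mu)\ge c\log(1/\epsilon)$. By (14), $\mu\log(1/\mu)\le K\sqrt\epsilon$. Hence $\log\alpha\le\mu\le K\sqrt\epsilon/\log(1/\epsilon)$. ∎

## References

[1] W. Liu, D. E. Quevedo, Y. Li, and B. Vucetic, "Anytime control under practical communication model," arXiv:2012.00962, 2020.

[2] R. Bhattacharya and G. J. Balas, "Anytime control algorithm: Model reduction approach," *J. Guidance, Control, Dynamics*, vol. 27, no. 5, 2004.

[3] V. Gupta and F. Luo, "On a control algorithm for time-varying processor availability," *IEEE Trans. Autom. Control*, vol. 58, no. 3, 2013.

[4] D. E. Quevedo and V. Gupta, "Sequence-based anytime control," *IEEE Trans. Autom. Control*, vol. 58, no. 2, 2013.

[5] D. E. Quevedo, W.-J. Ma, and V. Gupta, "Anytime control using input sequences with Markovian processor availability," *IEEE Trans. Autom. Control*, vol. 60, no. 2, 2015.

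[6] D. E. Quevedo, V. Gupta, W.-J. Ma, and S. Yüksel, "Stochastic stability of event-triggered anytime control," *IEEE Trans. Autom. Control*, vol. 59, no. 12, 2014.

[7] T. V. Dang, K. Ling, and D. E. Quevedo, "Stability analysis of event-triggered anytime control with multiple control laws," *IEEE Trans. Autom. Control*, vol. 64, no. 1, 2019.

[8] L. Grüne, J. Pannek, and K. Worthmann, "A prediction based control scheme for networked systems with delays and packet dropouts," in *Proc. IEEE CDC*, 2009.

[9] R. Findeisen, L. Grüne, J. Pannek, and P. Varutti, "Robustness of prediction based delay compensation for nonlinear systems," arXiv:1105.3268, 2011.

[10] A. Mingoia, M. Pezzutto, F. S. Barbosa, and D. Umsonst, "Bandwidth reduction methods for packetized MPC over lossy networks," arXiv:2604.08270, 2026.

[11] P. Minero, L. Coviello, and M. Franceschetti, "Stabilization over Markov feedback channels: The general case," *IEEE Trans. Autom. Control*, vol. 58, no. 2, 2013.

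[12] R. L. Dobrushin and E. A. Pechersky, "Large deviations for tandem queueing systems," *J. Appl. Math. Stochastic Anal.*, vol. 7, no. 3, 1994.

[13] S. R. S. Varadhan and R. J. Williams, "Brownian motion in a wedge with oblique reflection," *Comm. Pure Appl. Math.*, vol. 38, 1985.

[14] S. Aspandiiarov, R. Iasnogorodski, and M. Menshikov, "Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant," *Ann. Probab.*, vol. 24, 1996.

[15] D. Denisov and V. Wachtel, "Random walks in cones," *Ann. Probab.*, vol. 43, 2015.

[16] J. S. H. van Leeuwaarden and K. Raschel, "Random walks reaching against all odds the other side of the quarter plane," arXiv:1104.3034, 2011.
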